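\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hc}{\hat{c}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\St}{\Sigma_2^p}

\begin{document}

\title{Min-Max Regret with Ellipsoidal Uncertainty Sets:\\
$\St$-Completeness and Exact Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chassein and Goerigk proved that the minmax regret shortest path problem with ellipsoidal uncertainty is $\NP$-hard, and observed that it has a 2-approximation. We show that the problem is $\St$-complete, even for axis-parallel ellipsoids on series-parallel graphs. For general ellipsoids we determine its approximability exactly. No polynomial-time algorithm has a constant ratio below $2$ unless $\PP=\NP$. With an $\NP$ oracle, a scenario relaxation procedure attains the ratio $1+1/\sqrt2$ in polynomial time, and every smaller constant is $\St$-hard. We also prove that the unconstrained problem is strongly $\St$-complete for general ellipsoids, and that the guarantee of the midpoint solution improves from $2$ to $\sqrt2$ for axis-parallel ellipsoids.
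\end{abstract}

{\bf Keywords:} robust optimization; minmax regret; ellipsoidal uncertainty; polynomial hierarchy; approximation

\section{Introduction}

Let a combinatorial problem
\[ \min\{c^Tx : x\in\X\},\qquad \emptyset\ne\X\subseteq\{0,1\}^n, \]
be given, and suppose that the cost vector is only known to lie in a set $\cU$. The regret of a solution is the most it can lose against a solution chosen with hindsight. We write
\[ \Reg(x)=\max_{c\in\cU}\Big(c^Tx-\min_{y\in\X}c^Ty\Big),\qquad \Opt=\min_{x\in\X}\Reg(x). \]
This paper is about computing and approximating a minimizer when $\cU$ is an ellipsoid.

Most work on minmax regret concerns finite sets and intervals; see the survey \cite{ABV}. For intervals, the shortest path version is $\NP$-hard \cite{AL}, and a solution that is optimal for the midpoint scenario is a 2-approximation \cite{KZ06}. Conde \cite{Conde} extended this guarantee to centrally symmetric sets. Kasperski and Zieli\'nski \cite{KZ26} recently gave lower bounds for intervals, the largest being $4/3$ for the assignment problem under the Unique Games Conjecture. Completeness for $\St$ is known for interval minmax regret knapsack \cite{DW} and for a large class of other problems \cite{GOW}. In these completeness results the nominal problem is already $\NP$-hard.

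Chassein and Goerigk \cite{CG} studied combinatorial minmax regret problems with ellipsoids. They proved $\NP$-hardness for shortest paths with axis-parallel ellipsoids, even with balls, and for the unconstrained problem with general ellipsoids. They noted that Conde's factor $2$ applies, and they developed exact scenario relaxation methods. Their results leave open whether the problems lie beyond the first level of the polynomial hierarchy, and whether any ratio between $1$ and $2$ can be achieved. We know of no later work that improves their bounds.

In Section~\ref{sec:complex} we prove that both problems are $\St$-complete, although their nominal versions are easy. For shortest paths with general ellipsoids we then prove two lower bounds on the approximation ratio. The bound is $2$ for polynomial-time algorithms, and $1+1/\sqrt2\approx1.707$ for polynomial-time algorithms with an $\NP$ oracle. The second model includes every polynomial-time method that may call an integer programming solver at unit cost.

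In Section~\ref{sec:algo} we match the second bound by adding one cut per iteration to the scenario relaxation of \cite{CG}. We also show that the midpoint solution is a $\sqrt2$-approximation for axis-parallel ellipsoids. Both guarantees hold for every feasible set $\X$. Section~\ref{sec:concl} lists what remains open.

\section{Complexity Results}\label{sec:complex}

\subsection{Problem Definition}

As in \cite{CG}, we distinguish
\begin{itemize}
\item general ellipsoids $\cU=\{\hc+C\xi:\|\xi\|\le1\}$, given by a rational vector $\hc$ and a rational matrix $C$ with $n$ rows, and
\item axis-parallel ellipsoids $\cU=\{c:\sum_i(c_i-\hc_i)^2/d_i\le1\}$, given by $\hc$ and rationals $d_i>0$. Here we put $C=\operatorname{diag}(\sqrt{d_i})$. If all $d_i$ are equal, $\cU$ is a ball.
\end{itemize}
All norms are Euclidean. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:h}
\Reg(x)=\max_{y\in\X}h(x-y),\qquad h(u):=\max_{c\in\cU}c^Tu=\hc^Tu+\|C^Tu\|.
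\end{equation}
The function $h$ is convex and subadditive.

In the unconstrained problem $(UP)$ we have $\X=\{0,1\}^n$. In the shortest path problem $(SP)$, the set $\X$ consists of the $s$--$t$ paths of a directed graph with $n$ edges, and $\cU\subseteq\mathbb{R}^n_+$ is required.

The \emph{solution problem}, in its decision form, asks whether $\Opt\le r$ for a given rational $r$. It belongs to $\St$, because it reads $\exists x\,\forall y: h(x-y)\le r$, and this inequality can be tested in polynomial time by a sign check and squaring. An $\alpha$-approximation algorithm returns some $x\in\X$ with $\Reg(x)\le\alpha\Opt$. It does not have to compute $\Reg(x)$.

We reduce from two $\St$-complete problems.
\begin{itemize}
\item \emph{Quantified satisfiability} \cite{Sto}. Given a 3-CNF formula $\varphi(a,z)$, is there an $a\in\{0,1\}^k$ for which $\varphi(a,\cdot)$ is unsatisfiable?
\item \emph{Generalized subset sum} \cite{BKLPR,SU}. Given $\alpha\in\mathbb{Z}^k$, $\beta\in\mathbb{Z}^l$ and $\tau\in\mathbb{Z}$, is there an $a\in\{0,1\}^k$ with $\alpha^Ta+\beta^Tz\ne\tau$ for all $z\in\{0,1\}^l$? After complementing variables and discarding trivial instances, all numbers are nonnegative and $k,l\ge1$.
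\end{itemize}

\subsection{The Unconstrained Combinatorial Problem}

For axis-parallel ellipsoids, the midpoint solution of $(UP)$ is optimal \cite[Theorem~5]{CG}. For general ellipsoids, $\NP$-hardness follows from the partition problem \cite[Theorem~6]{CG}. We determine the complexity of this case.

\begin{theorem}\label{thm:up}
The solution problem of $(UP)$ with general ellipsoids is $\St$-complete, even if $\hc$ and $C$ have polynomially bounded integer entries.
\end{theorem}
\begin{proof}
Let $\varphi(a,z)$ have $m\ge1$ clauses with three literals each. By adding unused $a$-variables, assume that $k+m=T^2$ for a positive integer $T$. We create an item $i$ for each variable $a_i$, and an item $j\in J$ for each occurrence of a literal, so $n=k+3m$. Two distinct occurrences are \emph{in conflict} if they are in the same clause or are complementary literals.

Define a matrix $B$ by its columns, where $e_i$ denotes a unit vector. For each conflict $\{j,j'\}$ there is a column $e_j-e_{j'}$. For each occurrence $j$ of the literal $a_i$ there is a column $e_i-e_j$, and for each occurrence $j$ of $\neg a_i$ there is a column $e_i+e_j$. Let $m_0$ be the number of columns of the last two kinds. Let $\Delta_j$ be the number of conflicts containing $j$, increased by $3$ if $j$ is an occurrence of an $a$-variable. Put $\Delta=3m+2$ and add $\Delta-\Delta_j\ge0$ copies of the column $e_j$ for each $j\in J$.

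Consider $x=(a,0)$ and $y=(\mathbf 1-a,\mathbf 1_S)$ with $S\subseteq J$. A conflict column contributes $y_j+y_{j'}-2y_jy_{j'}$ to $\|B^T(x-y)\|^2$. The column of an occurrence $j$ of an $a$-variable contributes $1+3y_j$ if its literal is true under $a$, and $1-y_j$ otherwise. Therefore
\[ \|B^T(x-y)\|^2=m_0+\Delta|S|-2\,\#\{\text{conflicts in }S\}-4\,\#\{j\in S\text{ falsified by }a\}. \]
A set of $m$ occurrences without conflicts or falsified literals exists exactly when $\varphi(a,\cdot)$ is satisfiable. With $P=m_0+\Delta m$ we obtain
\begin{equation}\label{eq:P}
\max_{|S|=m}\|B^T(x-y)\|^2\ \begin{cases}=P&\text{if $\varphi(a,\cdot)$ is satisfiable,}\\ \le P-2&\text{otherwise.}\end{cases}
\end{equation}

Let $b$ be the sum of the absolute values of the entries of $B$, and let $D=4nb+P$. The ellipsoid is given by $C=(2TD\,I\mid B)$, with $\hc_i=0$ for the variable items and $\hc_j=D$ for $j\in J$. For $u\in\{-1,0,1\}^n$ we have
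\[ Dg(u)\le h(u)\le Dg(u)+b,\qquad\text{where } g(u)=\sum_{j\in J}u_j+2T\|u\|. \]
Put $g^*=T^2+k=2T^2-m$ and $Z=2T^2D$. The threshold is $r=Dg^*+\theta$, where $\theta=(P-1)/(2Z)\in[0,1)$.

Suppose first that $x_j=1$ for some $j\in J$. Let $y$ differ from $x$ in all variable items and in exactly $m$ items of $J$, including $j$. Then $g(x-y)\ge g^*+2$, so $\Reg(x)>r$.

Now let $x=(a,0)$. If $y$ differs from $x$ in $\nu$ items, of which $\kappa$ are variable items, then
\[ g(x-y)=T^2+\kappa-(\sqrt\nu-T)^2 . \]
For $\nu\neq T^2$ we have $|\sqrt\nu-T|\ge1/(2\sqrt n)$. So if $(\kappa,\nu)\ne(k,T^2)$, then $g(x-y)\le g^*-1/(4n)$ and $h(x-y)\le Dg^*\le r$. The remaining vectors $y$ are those in \eqref{eq:P}, and for them
\[ h(x-y)=Dg^*-Z+\sqrt{Z^2+\|B^T(x-y)\|^2}. \]
Since $Z^2+P-1\le(Z+\theta)^2<Z^2+P$, we conclude that $\Reg(x)\le r$ if and only if $\varphi(a,\cdot)$ is unsatisfiable.
\end{proof}

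\subsection{Shortest Path Problem}

A \emph{bundle} is a nonempty set of parallel edges, and a \emph{chain} is a sequence of bundles joined in series. A \emph{two-chain graph} consists of an upper and a lower chain from $s$ to $t$ that share no other node. It is acyclic and series-parallel. Each $s$--$t$ path is an \emph{upper} or a \emph{lower} path, and picks one edge from each bundle of its chain.

On these graphs we can disregard the requirement $\cU\subseteq\mathbb{R}^n_+$. Suppose the chains have $\ell_1$ and $\ell_2$ bundles. Add $\Lambda\ell_2$ to $\hc_e$ on the first chain and $\Lambda\ell_1$ on the second. Every path becomes longer by the same amount, so no regret changes. All scenarios are nonnegative once $\Lambda\ge\max_e(|\hc_e|+\|C_e\|)$, where $C_e$ is the row of edge $e$.

We first strengthen \cite[Theorem~8]{CG}. The strict concavity of the square root is used to test an equation, as in the reductions for the evaluation problem in \cite{CG}.

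\begin{theorem}\label{thm:axis}
The solution problem of $(SP)$ with axis-parallel ellipsoids is $\St$-complete, even on two-chain graphs.
\end{theorem}
\begin{proof}
Given an instance of generalized subset sum, put
\[ A=\tau+k+l+\sum_i\alpha_i+\sum_j\beta_j,\qquad K=100A. \]
We describe each edge by the pair $(\hc_e,d_e)$. The upper chain starts with a single edge $(\tau-4A,\ K^2-2K\tau-k-l)$. It continues with $k$ bundles, the $i$th of which has the two edges $(0,1)$ and $(-\alpha_i,1+2K\alpha_i)$. The lower chain has $l$ bundles, the $j$th of which has the edges $(0,1)$ and $(\beta_j,1+2K\beta_j)$. All $d_e$ are positive. We set $r=96A-1/(3K)$.

Upper paths $x_a$ and lower paths $y_z$ correspond to $a\in\{0,1\}^k$ and $z\in\{0,1\}^l$, where a $1$ selects the second edge of a bundle. Let $\sigma=\alpha^Ta+\beta^Tz-\tau$, an integer in $[-A,A]$. Then
\[ \hc^T(x_a-y_z)=-4A-\sigma,\qquad \|C^T(x_a-y_z)\|^2=K^2+2K\sigma . \]
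Every lower path has regret at least
\[ h(y_z-x_a)\ge3A+\sqrt{K^2-2KA}\ge K+A>r. \]
For two upper paths we have $h(x_a-x_{a'})\le A+\sqrt{2KA}<16A<r$. Finally,
\[ h(x_a-y_z)=96A-\frac{\sigma^2}{K+\sigma+\sqrt{K^2+2K\sigma}} . \]
The denominator lies in $(0,3K]$, so this value is at most $r$ exactly when $\sigma\ne0$. Hence $\Opt\le r$ if and only if there is an $a$ such that $\sigma\ne0$ for all $z$.
\end{proof}

Large numbers $d_e$ are needed in this reduction unless $\NP=\St$, as the next result shows.

\begin{theorem}\label{thm:ball}
The solution problem of $(SP)$ is in $\NP$ for balls, and for axis-parallel ellipsoids with integers $d_e$ encoded in unary.
\end{theorem}
\begin{proof}
It suffices to test $\Reg(x)\le r$ in polynomial time for a given path $x$. For an $s$--$t$ walk with edge multiplicities $y$, define
\[ \lambda(y)=\sum_ed_e\big(x_e+(1-2x_e)y_e\big),\qquad f(y)=\hc^T(x-y)+\sqrt{\max\{\lambda(y),0\}}. \]
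If $y$ is a path, then $f(y)=h(x-y)$. Deleting a cycle $F$ from a walk raises the first term of $f$ by $\sum_{e\in F}\hc_e$, and lowers the second by at most $(\sum_{e\in F}d_e)^{1/2}$. As $\cU\subseteq\mathbb{R}^n_+$ implies $\hc_e\ge\sqrt{d_e}$, the value of $f$ does not decrease. Thus $\Reg(x)$ is the maximum of $f$ over all $s$--$t$ walks with at most $n$ edges.

On walks with at most $n$ edges, $\lambda$ takes polynomially many values. Dynamic programming over the current node, the number of edges and the value of $\lambda$ finds a walk of least $\hc$-cost for each value. It remains to compare $f$ with $r$ on these walks.
\end{proof}

We now turn to the approximation of $(SP)$ with general ellipsoids. Both lower bounds use the following construction. The lower paths are expensive and far away in the seminorm $\|C^T\cdot\|$. Each of them therefore acts on the upper paths almost like a linear function, and a formula decides which of these linear functions count.

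\begin{lemma}\label{lem:gadget}
Suppose that we are given
\begin{itemize}
\item a finite alphabet $Q$ and integers $L\ge1$, $\rho\ge1$ and $0\le b\le3\rho$;
\item integer vectors $\pi_{i,\sigma}$ for $i\in[L]$ and $\sigma\in Q$, such that $p(w)=\sum_i\pi_{i,w_i}$ has norm $\rho$ for every $w\in Q^L$;
\item a CNF formula $\psi$ with nonempty clauses, in variables $\omega_{i,\sigma}$ and auxiliary variables.
\end{itemize}
Let $W$ be the set of words $w\in Q^L$ for which $\psi$ is satisfiable when each $\omega_{i,\sigma}$ is fixed to the truth value of $w_i=\sigma$. For $v\in Q^L$ put
\[ R(v)=\max\Big\{\max_{w\in Q^L}\|p(v)-p(w)\|,\ \max_{w\in W}\Big(b+\frac{p(v)^Tp(w)}{\rho}\Big)\Big\}, \]
where $\max\emptyset=-\infty$. In polynomial time one can construct an instance of $(SP)$ on a two-chain graph, with upper paths $x_v$ for $v\in Q^L$, such that
\[ |\Reg(x_v)-R(v)|\le2\quad\text{for all }v \]
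and every lower path has regret at least $13\rho$. The graph depends only on $Q$, $L$ and $\psi$. The entries of $\hc$ and $C$ are integers, bounded by a polynomial in $n$, $\rho$ and $\max\|\pi_{i,\sigma}\|$.
\end{lemma}
\begin{proof}
Both chains begin with $L$ bundles, the $i$th of which has a \emph{word edge} $(i,\sigma)$ for each $\sigma\in Q$. So every path spells a word. The upper chain has no other bundles. The lower chain continues with one bundle per clause of $\psi$, containing a \emph{clause edge} for each literal of the clause. The following pairs of lower edges are \emph{conflicts}:
\begin{itemize}
\item two clause edges with complementary literals;
\item a clause edge with literal $\omega_{i,\sigma}$ and a word edge $(i,\sigma')$ with $\sigma'\ne\sigma$;
\item a clause edge with literal $\neg\omega_{i,\sigma}$ and the word edge $(i,\sigma)$.
\end{itemize}
Let $\kappa(y)$ be the number of conflicts contained in a lower path $y$. Then $w\in W$ if and only if some lower path $y$ with $\kappa(y)=0$ spells $w$.

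We give each lower edge $e$ a vector $g_e$. Every conflict has its own coordinate, which is $+1$ for one of its edges, $-1$ for the other, and $0$ for all remaining edges. We then add coordinates that are $1$ for a single edge and $0$ for all others, until all $g_e$ have the same number $\Delta\ge1$ of nonzero entries. Let $\Gamma$ be $\Delta$ times the number of lower bundles. Every lower path satisfies
\[ \Big\|\sum_{e\in y}g_e\Big\|^2=\Gamma-2\kappa(y). \]

Put
\[ M=(4\Gamma\rho)^2,\qquad N=3\rho\sqrt M,\qquad H=\sqrt{M^2\rho^2+\rho^2+N^2\Gamma}. \]
The row of $C$ is $(\pi_{i,\sigma},0)$ for the upper edge $(i,\sigma)$. It is $(-M\pi_{i,\sigma},Ng_e)$ for the lower word edge $e=(i,\sigma)$, and $(0,Ng_e)$ for a clause edge $e$. We set $\hc_e=\lceil H\rceil-b$ on the first lower bundle and $\hc_e=0$ elsewhere. From $H^2/(M\rho)^2=1+M^{-2}+9\Gamma/M\le1+10\Gamma/M$ we get
\begin{equation}\label{eq:H}
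M\rho\le H\le2M\rho,\qquad 0\le1-\frac{M\rho}{H}\le\frac{5\Gamma}{M}.
\end{equation}

A lower path $y$ has regret at least $\hc^T(y-x_v)\ge M\rho-3\rho\ge13\rho$. For two upper paths, $h(x_v-x_w)=\|p(v)-p(w)\|$. It remains to compare $x_v$ with a lower path $y$. Let $y$ spell $w$, and let $\tau=p(v)^Tp(w)$, so that $|\tau|\le\rho^2$. Then
\[ h(x_v-y)=b-\lceil H\rceil+\sqrt{H^2+\eta},\qquad \eta=2M\tau-18M\rho^2\kappa(y). \]
For $\zeta\ge-1$ we have $1+\zeta/2-\sqrt{1+\zeta}=\zeta^2/\big(2(1+\sqrt{1+\zeta})^2\big)$. Taking $\zeta=\eta/H^2$ gives
\begin{equation}\label{eq:sqrt}
H+\frac{\eta}{2H}-\frac{\eta^2}{2H^3}\le\sqrt{H^2+\eta}\le H+\frac{\eta}{2H}.
\end{equation}

If $\kappa(y)\ge1$, then $\eta\le-16M\rho^2$, and \eqref{eq:H} and \eqref{eq:sqrt} give $h(x_v-y)\le b-4\rho<0$. Regrets are nonnegative, so such a path never attains the maximum in \eqref{eq:h}. If $\kappa(y)=0$, the same inequalities give
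\[ \Big|\sqrt{H^2+\eta}-H-\frac\tau\rho\Big|\le\frac{|\tau|}{\rho}\Big(1-\frac{M\rho}{H}\Big)+\frac{2M^2\tau^2}{H^3}\le\frac{5\Gamma\rho+2\rho}{M}<1 . \]
Hence $|h(x_v-y)-b-\tau/\rho|\le2$. Taking the maximum over all paths proves the lemma.
\end{proof}

Our first application shows that the factor $2$ is optimal. A gap in the optimal value would not suffice for this, because the regret of the returned path is itself hard to compute. We use the self-reduction by which Selman \cite{Sel} showed that satisfiability is not P-selective unless $\PP=\NP$.

\begin{theorem}\label{thm:two}
Unless $\PP=\NP$, problem $(SP)$ with general ellipsoids has no polynomial-time $(2-2^{-n})$-approximation algorithm, even on two-chain graphs. For every fixed $\varepsilon>0$, the ratio $2-\varepsilon$ is excluded even for polynomially bounded integer data.
\end{theorem}
\begin{proof}
Let $\varphi$ be a CNF formula with nonempty clauses, and let $z$ be one of its variables. Apply Lemma~\ref{lem:gadget} with $Q=\{0,1\}$, $L=1$, the one-dimensional vectors $\pi_{1,0}=-\rho$ and $\pi_{1,1}=\rho$, and $b=3\rho$. The formula $\psi$ is $\varphi$ with $z$ renamed to $\omega_{1,1}$. We choose $\rho=\lceil3/\varepsilon\rceil$. The number of edges $n$ does not depend on $\rho$, so the construction takes polynomial time also for $\varepsilon=2^{-n}$.

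Here $W$ is the set of values of $z$ that extend to a satisfying assignment. We have $R(v)=4\rho$ for $v\in W$ and $R(v)=2\rho$ for $v\notin W$.

Run a $(2-\varepsilon)$-approximation algorithm. If it returns an upper path $x_u$, set $z=1-u$, and otherwise set $z=0$. We claim that this preserves satisfiability. That is clear if $|W|=2$. If $W=\{v\}$, then $\Reg(x_{1-v})\le2\rho+2$, and every other path has regret at least $4\rho-2$. Since
\[ \frac{4\rho-2}{2\rho+2}=2-\frac{3}{\rho+1}>2-\varepsilon, \]
the algorithm returns $x_{1-v}$, and we set $z=v$.

Record the value of $z$ by a unit clause and repeat with each remaining variable. The final assignment satisfies $\varphi$ if and only if $\varphi$ is satisfiable. Thus satisfiability is decided in polynomial time.
\end{proof}

The instances in this proof have only two relevant solutions, so they are easy with an $\NP$ oracle. For a gap at the second level, we encode the existential variables by a list-decodable code. Encoding witnesses in this way is an idea of Kumar and Sivakumar \cite{KS}, and Umans \cite{Uma} used dispersers to obtain gaps for $\St$ problems.

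We need the following theorem of Guruswami and Sudan \cite{GS}. Given a prime $q$, distinct points $\gamma_1,\dots,\gamma_L\in\mathbb{F}_q$, a word $w\in\mathbb{F}_q^L$ and an integer $t>\sqrt{kL}$, one can list all polynomials $f$ of degree less than $k$ with $f(\gamma_i)=w_i$ for at least $t$ indices $i$, deterministically in time polynomial in $q$.

\begin{theorem}\label{thm:gap}
For every constant $1\le\alpha<1+1/\sqrt2$, it is $\St$-hard to distinguish $\Opt\le r$ from $\Opt>\alpha r$ for $(SP)$ with general ellipsoids. This holds on two-chain graphs with polynomially bounded integer data.
\end{theorem}
\begin{proof}
Fix a positive integer $T$ with $\sqrt2+1-1/T>\alpha(\sqrt2+3/T)$. Let $\varphi(a,z)$ be an instance of quantified satisfiability with $a\in\{0,1\}^k$ and $k\ge1$. Put $\rho=2kT$ and $L=\rho^2$. Choose a prime $q\in[L,2L]$ and distinct points $\gamma_1,\dots,\gamma_L$ in $Q=\mathbb{F}_q$. Encode $a$ by the word $E(a)\in Q^L$ with
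\[ E(a)_i=\sum_{j=1}^ka_j\gamma_i^{\,j-1}. \]
Let $\agr(v,w)$ be the number of positions in which two words agree. Define $W$ as the set of all $w\in Q^L$ with the following property:
\[ \varphi(a,\cdot)\text{ is satisfiable for every }a\in\{0,1\}^k\text{ with }\agr(E(a),w)\ge L/T. \]

Since $L/T=4k^2T>\sqrt{kL}$, all vectors $a$ in this condition can be listed in polynomial time from $w$. One satisfying assignment for each of them is therefore a certificate for $w\in W$ that can be checked in polynomial time. By the Cook--Levin construction, we can compute in polynomial time a formula $\psi$ that describes $W$ as required in Lemma~\ref{lem:gadget}.

Apply the lemma with $b=\lceil\sqrt2\rho\rceil$, where the $\pi_{i,\sigma}$ are the $Lq$ distinct unit vectors of $\mathbb{Z}^{Lq}$. Then
\[ \|p(w)\|=\rho,\qquad p(v)^Tp(w)=\agr(v,w),\qquad \|p(v)-p(w)\|\le\sqrt2\rho\le b. \]
Set $r=b+2k+2$. As $\rho/T=2k$, we have $r\le(\sqrt2+3/T)\rho$.

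Suppose that $\varphi(a,\cdot)$ is unsatisfiable for some $a$. Then every $w\in W$ satisfies $\agr(E(a),w)<L/T$. Hence $R(E(a))\le b+\rho/T$, and $\Opt\le r$.

Otherwise $W=Q^L$. Taking $w=v$ shows that $R(v)\ge b+\rho$ for every word $v$, whether or not it is a codeword. Lower paths have regret at least $13\rho>b+\rho$. Therefore
\[ \Opt\ge b+\rho-2\ge(\sqrt2+1-1/T)\rho>\alpha r. \qedhere \]
\end{proof}

Theorems~\ref{thm:two} and~\ref{thm:gap} do not depend on degenerate ellipsoids. Appending the columns of $\delta I$ to $C$ makes $\cU$ full-dimensional and changes each regret by at most $\delta\sqrt n$, which preserves both gaps for small $\delta>0$. Table~\ref{tab:sp} collects the results on $(SP)$, including those of the next section.

\begin{table}[h]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & Known \cite{CG} & Axis-Parallel & General \\ \hline
Solution problem & $\NP$-hard & $\St$-complete & $\St$-complete \\
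 & & (Thm.~\ref{thm:axis}) & (Thm.~\ref{thm:gap}) \\ \hline
Best constant ratio & $\le2$ & $\le\sqrt2$ & exactly $2$ \\
in polynomial time & & (Thm.~\ref{thm:mid}) & (Thm.~\ref{thm:two}) \\ \hline
Best constant ratio & $\le2$ & $\le\sqrt2$ & exactly $1+1/\sqrt2$ \\
with an $\NP$ oracle & & (Thm.~\ref{thm:mid}) & (Cor.~\ref{cor:oracle}) \\ \hline
\end{tabular}
\caption{Minmax regret shortest paths with ellipsoids. The two exact ratios assume $\PP\ne\NP$ and $\PP^{\NP}\ne\St$, respectively.}\label{tab:sp}
\end{table}

\section{Solution Approaches}\label{sec:algo}

In this section $\X$ is arbitrary. We write $x^*$ for a solution of minimum regret, and $\hat x$ for a \emph{midpoint solution}, that is, a minimizer of $\hc^Tx$ over $\X$. As $\hc^T(\hat x-x^*)\le0$, we have $h(\hat x-x^*)\le h(x^*-\hat x)\le\Opt$. Subadditivity then gives the known bound \cite{Conde,CG}
\begin{equation}\label{eq:two}
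\Reg(\hat x)\le h(\hat x-x^*)+\Reg(x^*)\le2\Opt .
\end{equation}

\subsection{Scenario Relaxation for General Ellipsoids}

The method with type~2 cuts in \cite{CG} keeps a set $Y\subseteq\X$. It alternates between a master problem, which minimizes the regret against $Y$, and a subproblem, which finds a worst competitor for the current solution. We start from the midpoint solution, and we add the current solution to $Y$ along with its competitor.

Let $\ell\ge1$ be an integer. Begin with $Y=\emptyset$, and do the following for $i=1,\dots,\ell^2$.
\begin{enumerate}
\item If $i=1$, let $x^1=\hat x$. Otherwise let $x^i$ minimize $\max_{y\in Y}h(x-y)$ over $x\in\X$.
\item Let $y^i$ maximize $h(x^i-y)$ over $y\in\X$, so that $\Reg(x^i)=h(x^i-y^i)$.
\item Add both $x^i$ and $y^i$ to $Y$.
\end{enumerate}
Return an iterate $x^i$ of smallest regret.

The additional cuts keep the iterates close to each other. On the other hand, an iterate with large regret is far from the convex hull of all later ones. We compare these two facts by a variance argument, in the spirit of core-set bounds for enclosing balls \cite{BC}. We use Jung's theorem \cite{Jung}: a set of diameter $\delta$ in a Euclidean space of dimension at most $n$ lies in a ball of radius $J_n\delta$, where
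\[ J_n=\sqrt{\frac{n}{2(n+1)}}\in\Big[\frac12,\frac1{\sqrt2}\Big). \]

\begin{theorem}\label{thm:relax}
The returned solution has regret at most $(1+J_n+5/\ell)\Opt$. In particular, $O(\varepsilon^{-2})$ iterations give the ratio $1+1/\sqrt2+\varepsilon$, independently of $n$.
\end{theorem}
\begin{proof}
If $\Opt=0$ or $\ell\le10$, the claim follows from \eqref{eq:two}. So let $\ell\ge11$, and scale the instance such that $\Opt=1$.

The value of each master problem is at most $\Reg(x^*)=1$. Hence
\begin{equation}\label{eq:cuts}
h(x^j-x^i)\le1\quad\text{and}\quad h(x^j-y^i)\le1\qquad\text{for }i<j.
\end{equation}
In particular, $0\le\hc^T(x^j-x^1)\le1$ for all $j$. By the pigeonhole principle, there are $\ell$ iterations whose values $\hc^Tx^j$ lie in an interval of length $1/\ell$. List their solutions as $z_1,\dots,z_\ell$, \emph{from the latest to the earliest}. Let $y_1,\dots,y_\ell$ be the corresponding competitors, and put $p_j=C^Tz_j$. The first inequality in \eqref{eq:cuts} gives
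\begin{equation}\label{eq:diam}
\|p_i-p_j\|\le1+1/\ell\qquad\text{for all }i,j.
\end{equation}

Write the regret of the returned solution as $1+1/\ell+\beta$. We may assume that $\beta>0$. Define
\[ w_j=\frac{j(j+1)}2,\qquad \bar z_j=\frac1{w_j}\sum_{i=1}^ji\,z_i,\qquad \bar p_j=C^T\bar z_j . \]
Let $j\ge2$. The second inequality in \eqref{eq:cuts} and convexity give $h(\bar z_{j-1}-y_j)\le1$. Therefore
\[ 1+\frac1\ell+\beta\le h(z_j-y_j)\le h(z_j-\bar z_{j-1})+1\le\frac1\ell+\|p_j-\bar p_{j-1}\|+1, \]
that is, $\|p_j-\bar p_{j-1}\|\ge\beta$.

Let $S_j=\sum_{i\le j}i\|p_i-\bar p_j\|^2$. The update formula for a weighted variance reads
\[ S_j-S_{j-1}=\frac{j\,w_{j-1}}{w_j}\|p_j-\bar p_{j-1}\|^2\ge\frac{j(j-1)}{j+1}\beta^2\ge(j-2)\beta^2 . \]
Summing over $j=2,\dots,\ell$, we get
\[ \frac{S_\ell}{w_\ell}\ge\frac{(\ell-1)(\ell-2)}{\ell(\ell+1)}\beta^2\ge\Big(\frac{\ell-2}{\ell+1}\Big)^2\beta^2 . \]

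The points $p_j$ lie in the range of $C^T$, which has dimension at most $n$. By \eqref{eq:diam} and Jung's theorem, they lie in a ball of radius $J_n(1+1/\ell)$. The weighted mean minimizes the weighted sum of squared distances, so $S_\ell/w_\ell\le J_n^2(1+1/\ell)^2$. Combining the two bounds and using $\ell\ge11$ yields
\[ \beta\le J_n\frac{(\ell+1)^2}{\ell(\ell-2)}\le J_n\Big(1+\frac5\ell\Big). \]
The theorem follows because $1+5J_n<5$.
\end{proof}

\begin{corollary}\label{cor:oracle}
If membership in $\X$ is decidable in polynomial time, then a $(1+1/\sqrt2)$-approximation can be computed in polynomial time with an $\NP$ oracle. For $(SP)$ with general ellipsoids, no smaller constant ratio is possible in this model unless $\PP^{\NP}=\St$.
\end{corollary}
\begin{proof}
We have $J_n\le1/\sqrt2-1/(3(n+1))$. So Theorem~\ref{thm:relax} with $\ell=15(n+1)$ gives the stated ratio after $O(n^2)$ iterations.

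To implement an iteration, scale the instance such that $\hc$ and $CC^T$ are integral. Each objective value in steps 1 and 2 has the form $u+\sqrt v$, with integers $u,v$ of polynomial length. A nonzero difference of two such numbers is an algebraic integer of degree at most four. Its conjugates are at most exponentially large, and their product is a nonzero integer. Distinct values therefore differ by at least $2^{-\mathrm{poly}}$. Whether some solution with a given prefix meets a given rational bound is a question in $\NP$. Binary search on the bound, followed by fixing the coordinates one at a time, thus solves both steps exactly.

Conversely, suppose that a ratio $\alpha<1+1/\sqrt2$ is achieved. On the instances of Theorem~\ref{thm:gap}, the returned path satisfies $\Reg(x)\le\alpha r$ if and only if $\Opt\le r$. One more oracle call tests this inequality, so $\St\subseteq\PP^{\NP}$.
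\end{proof}

\subsection{The Midpoint Solution for Axis-Parallel Ellipsoids}

For axis-parallel ellipsoids, the midpoint solution already beats both lower bounds for the general case. The reason is that the squared distance between binary vectors satisfies the triangle inequality.

\begin{theorem}\label{thm:mid}
For axis-parallel ellipsoids, every midpoint solution satisfies $\Reg(\hat x)\le\sqrt2\Opt$. The constant in this bound is best possible, even for $(SP)$.
\end{theorem}
\begin{proof}
For binary vectors, $\|C^T(x-y)\|^2=\sum_id_i|x_i-y_i|=:\delta(x,y)$, and $\delta$ is a metric. Fix $y\in\X$ and let $\tau=\hc^T(y-\hat x)\ge0$. We have $\hc^T(x^*-\hat x)\ge0$ and $\hc^T(x^*-y)\ge-\tau$. So the inequalities $h(x^*-\hat x)\le\Opt$ and $h(x^*-y)\le\Opt$ imply
\[ \delta(x^*,\hat x)\le\Opt^2,\qquad \delta(x^*,y)\le(\Opt+\tau)^2 . \]
It follows that
\[ h(\hat x-y)=-\tau+\sqrt{\delta(\hat x,y)}\le-\tau+\sqrt{\Opt^2+(\Opt+\tau)^2}\le\sqrt2\Opt, \]
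where the last step is the triangle inequality in the plane.

For tightness, take three parallel $s$--$t$ edges with $\hc=(1,1,1)$ and $d=(\varepsilon,1,1)$, where $0<\varepsilon<1$. Each edge is a midpoint solution. The first has regret $\sqrt{1+\varepsilon}$, and the other two have regret $\sqrt2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

With ellipsoidal uncertainty, minmax regret is $\St$-complete for nominal problems as simple as $(UP)$ and $(SP)$. For shortest paths with general ellipsoids, and assuming that the polynomial hierarchy does not collapse, the best constant ratio is $2$ in polynomial time and $1+1/\sqrt2$ with an $\NP$ oracle. The midpoint solution attains the first ratio, and scenario relaxation with one additional cut per iteration attains the second.

We have not determined the best ratios for $(UP)$ with general ellipsoids, or for $(SP)$ with axis-parallel ellipsoids. In the latter case, Theorem~\ref{thm:mid} is tight for the midpoint solution, but it does not exclude better algorithms.

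\begin{thebibliography}{99}

\bibitem{ABV} H.~Aissi, C.~Bazgan, and D.~Vanderpooten. Min-max and min-max regret versions of combinatorial optimization problems: A survey. \emph{European J. Oper. Res.}, 197:427--438, 2009.

\bibitem{AL} I.~Averbakh and V.~Lebedev. Interval data minmax regret network optimization problems. \emph{Discrete Appl. Math.}, 138:289--301, 2004.

\bibitem{BC} M.~B\u{a}doiu and K.~L. Clarkson. Smaller core-sets for balls. In \emph{Proc. SODA}, 2003.

\bibitem{BKLPR} P.~Berman, M.~Karpinski, L.~L. Larmore, W.~Plandowski, and W.~Rytter. On the complexity of pattern matching for highly compressed two-dimensional texts. \emph{J. Comput. System Sci.}, 65:332--350, 2002.

\bibitem{CG} A.~Chassein and M.~Goerigk. Min-max regret problems with ellipsoidal uncertainty sets. arXiv:1606.01180, 2016.

\bibitem{Conde} E.~Conde. On a constant factor approximation for minmax regret problems using a symmetry point scenario. \emph{European J. Oper. Res.}, 219:452--457, 2012.

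\bibitem{DW} V.~G. Deineko and G.~J. Woeginger. Pinpointing the complexity of the interval min-max regret knapsack problem. \emph{Discrete Optim.}, 7:191--196, 2010.

\bibitem{GOW} C.~Gr\"une, J.~B. Orlin, and L.~Wulf. Linear objective problems: A complexity framework for bilevel optimization. arXiv:2611.11375, 2026.

\bibitem{GS} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Trans. Inform. Theory}, 45:1757--1767, 1999.

\bibitem{Jung} H.~Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{J. Reine Angew. Math.}, 123:241--257, 1901.

\bibitem{KZ06} A.~Kasperski and P.~Zieli\'nski. An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Inform. Process. Lett.}, 97:177--180, 2006.

\bibitem{KZ26} A.~Kasperski and P.~Zieli\'nski. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

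\bibitem{KS} R.~Kumar and D.~Sivakumar. Proofs, codes, and polynomial-time reducibilities. In \emph{Proc. IEEE Conference on Computational Complexity}, 1999.

\bibitem{SU} M.~Schaefer and C.~Umans. Completeness in the polynomial-time hierarchy: A compendium. \emph{SIGACT News}, 33(3), 2002. Updated version, 2008.

\bibitem{Sel} A.~L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Math. Systems Theory}, 13:55--65, 1979.

\bibitem{Sto} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.}, 3:1--22, 1976.

\bibitem{Uma} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{Proc. FOCS}, 1999.

\end{thebibliography}

\end{document}
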